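\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IND}{\mathbf 1}
\newcommand{\tmix}{T_{\rm mix}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\begin{abstract}
For spin systems whose interaction matrix is positive semidefinite with norm $\lambda<1$, Caputo, Chen and Parisi proved an approximate Shearer inequality. It controls every Gibbs sampler with independently drawn blocks through the frequency of its least updated vertex. We show that this control does not extend to deterministic schedules, even with a polynomial loss. For every $\lambda\in(0,1)$ and all large $n$ we construct an Ising model on $n$ spins, with interaction norm at most $\lambda$ and site-dependent fields, and a list of single-site updates containing every vertex, which must be run $\exp(c_\lambda n^{1/6})$ times before the chain mixes. The list has stretched exponential length. We prove that this is necessary, and that every list covering the vertices contracts entropy at rate at least $(1-\lambda)^{n}$. The main step concerns exact coordinate descent for quadratic forms in dimension $N$: for any fixed bound greater than one on the condition number, the worst contraction rate of a list containing all coordinates is $e^{-\Theta(N)}$.
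\end{abstract}

\title[Slow Gibbs samplers at high temperature]{Stretched Exponential Slowdown of Gibbs Samplers\\ with Repeated Updates at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Let $\mu$ be an Ising model on $V=[n]$, that is, a probability measure on $\{-1,1\}^V$ of the form
\begin{equation}\label{ising}
\mu(\sigma)\propto\exp\big(\tfrac12\scalar{\sigma}{K\sigma}+\scalar{h}{\sigma}\big),
\end{equation}
with $K$ symmetric. A Gibbs sampler repeatedly selects a vertex, or a block of vertices, and redraws its spins from the conditional law given the others. Suppose that the spectrum of $K$ lies in $[0,\lambda]$ with $\lambda<1$. Optimal bounds under this spectral condition were obtained for the Glauber dynamics in \cite{BB,EKZ,AJKPV,CE}. Caputo, Chen and Parisi \cite{CCP} extended them to arbitrary block dynamics and to $q$-valued spins, by establishing the approximate Shearer inequality of \cite{CP} with constant $(1-\lambda)^{-1}$. See also \cite{GP} for degree-free block factorizations under spectral independence.

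These inequalities say that only the least frequently updated vertex matters. If the blocks are drawn independently from any distribution, a fixed fraction of the relative entropy is lost by the time each vertex has been updated once on average. It makes no difference how many additional updates the other vertices receive.

We ask whether the same is true when the updates follow a prescribed list. Time is then measured in \emph{rounds}: a round is one run through the list, in which every vertex appears at least once. Under Dobrushin's condition $\max_i\sum_{j\ne i}|K_{ij}|\le r<1$ the answer for single-site lists is positive. The usual coupling bounds all disagreement probabilities by $r^t$ after $t$ rounds; see \cite{DGJ} for arguments of this type. For monotone systems started from an extremal state, additional updates can only help \cite{PW}. Holroyd \cite{Hol} gave examples, outside that setting, in which they delay mixing.

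Under the spectral condition, the results we know of point to a mild loss. On graphs of bounded degree, and under marginal and connectivity assumptions, approximate tensorization of entropy gives optimal mixing of every systematic scan \cite{BR}. General comparisons between deterministic and random scans lose a polynomial in the number of updates \cite{GM,KJQ}. For a Gaussian measure in dimension $N$, the mean of the systematic scan follows the Gauss--Seidel iteration. With bounded condition number, that iteration loses at most a factor of order $\log^2N$, and Oswald \cite{Osw} showed that a logarithmic loss does occur; see also \cite{OZ}. The polynomial separation of Sun and Ye \cite{SY} uses matrices with unbounded condition number.

Our main result is that, once repetitions are allowed, the loss can be stretched exponential in $n$, however small the fixed constant $\lambda$ is. The list is chosen in advance, it consists of exact single-site heat-bath updates, and the resulting chain is reversible. For quadratic forms we obtain a loss exponential in the dimension, which is the largest possible order. To our knowledge, no superpolynomial lower bound was previously available in either setting.

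The proof amplifies a logarithmic effect by a recursion. Each update dissipates some energy. We attach to the system a \emph{battery}, which carries out the same updates while storing and returning this energy, and which itself dissipates only a quarter as much. A second battery then does the same for the first, and so on. The gain at each step comes from the triangular truncation of a Hilbert transform, the phenomenon behind the Toeplitz examples of \cite{Osw}. The main point is that all the batteries can have the same dimension. Long products of projections that turn a vector with almost no loss of norm also appear in the divergence examples of \cite{KP}. Here, however, we project onto hyperplanes whose normals form an almost orthonormal basis.

\section{Setting and main results}
\subsection{Spin systems and entropy factorizations}
We use the framework of \cite{CCP}. A spin system is a probability measure on $[q]^V$ proportional to
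\[
\exp\Big(\sum_{i,j}\Gamma(i,\sigma_i;j,\sigma_j)+\sum_i\psi_i(\sigma_i)\Big),
\]
where $\Gamma$ is a symmetric $qn\times qn$ matrix and the $\psi_i$ are self potentials. The Ising model \eqref{ising} corresponds to $\Gamma(i,a;j,b)=\frac12K_{ij}ab$ with $a,b\in\{-1,1\}$. In this case $\Gamma$ and $K$ have the same nonzero eigenvalues.

For $A\subset V$, let $\mu_A$ be the conditional expectation given the spins outside $A$. For $f\ge0$ set $\Ent_Af=\mu_A(f\log(f/\mu_Af))$ and $\Ent f=\Ent_Vf$, so that
\begin{equation}\label{deco}
\Ent f=\mu(\Ent_Af)+\Ent(\mu_Af).
\end{equation}
Given a probability vector $\alpha=(\alpha_A)_{A\subset V}$, write $\gamma(\alpha)=\min_i\sum_{A\ni i}\alpha_A$. The \emph{strong approximate Shearer inequality} with constant $C$ is the statement that
\begin{equation}\label{shearer}
\gamma(\alpha)\Ent f\le C\sum_A\alpha_A\,\mu(\Ent_Af)
\end{equation}
for all $\alpha$, all $f\ge0$ and all self potentials. We use two results from \cite{CCP}.

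\begin{theorem}[{\cite[Theorem 2.2 and Lemma 3.4]{CCP}}]\label{th:ccp}
If $0\le\Gamma\le\lambda\Id$ with $\lambda<1$, then the strong approximate Shearer inequality holds with $C=(1-\lambda)^{-1}$. In the Ising case one also has $\var_\mu\scalar a\sigma\le|a|^2/(1-\lambda)$ for all $a,h\in\R^n$.
\end{theorem}

\subsection{Schedules and entropy contraction}
A \emph{schedule} is a list $A_1,\dots,A_T$ of nonempty subsets of $V$ whose union is $V$. Repetitions are allowed. It is a \emph{single-site} schedule if every $A_t$ is a singleton. One round has transition matrix
\[
P=\mu_{A_1}\mu_{A_2}\cdots\mu_{A_T}.
\]
We denote by $\tmix(P)$ the number of rounds needed to come within total variation distance $1/4$ of $\mu$ from every initial state. The entropy contraction rate $\delta(P)$ is the largest $\delta$ such that
\[
\Ent(\mu_{A_T}\cdots\mu_{A_1}f)\le(1-\delta)\Ent f,\qquad f\ge0.
\]
If $\log(1/\min_\sigma\mu(\sigma))$ is polynomial in $n$, Pinsker's inequality gives $\tmix(P)=O(\delta(P)^{-1}\log n)$.

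\subsection{Main results}
\begin{theorem}\label{th:main}
For every $\lambda\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. There are an Ising model \eqref{ising} with $0\le K\le\lambda\Id$ and $\max_i|h_i|\le n$, and a single-site schedule of length at most $\exp(n^{1/6})$, such that $P$ is reversible, its spectral gap is at most $\exp(-cn^{1/6})$, and
\[
\tmix(P)\ge\exp(cn^{1/6}).
\]
\end{theorem}

The next result describes what the Shearer inequality does imply for a schedule.

\begin{theorem}\label{th:upper}
If a spin system satisfies the strong approximate Shearer inequality with constant $C$, then every schedule of length $T$ satisfies
\[
\delta(P)\ge C^{-\min\{n-1,\,\lceil\log_2T\rceil\}}.
\]
\end{theorem}

In particular, a schedule as slow as the one in Theorem \ref{th:main} must have stretched exponential length. We do not know the optimal exponent of $n$ in Theorem \ref{th:main}; by Theorem \ref{th:upper} it is at most $1$. The slowdown disappears if either the order or the repetitions are removed.

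\begin{corollary}\label{cor}
Consider the model and the schedule of Theorem \ref{th:main}. If each round is replaced by $T$ independent uniform draws from the list, the chain mixes in $O(\log n)$ rounds. If instead only the first occurrence of each vertex is kept, it mixes in $O(n^{\log_2(1/(1-\lambda))}\log n)$ rounds. The implied constants depend only on $\lambda$.
\end{corollary}
\begin{proof}
In the first case $\gamma(\alpha)\ge1/T$. By convexity, \eqref{deco} and Theorem \ref{th:ccp}, a round multiplies the entropy by at most $(1-(1-\lambda)/T)^T\le e^{-(1-\lambda)}$. In the second case apply Theorem \ref{th:upper} with $T=n$.
\end{proof}

\subsection{Quadratic forms}
Let $Q$ be a positive definite $N\times N$ matrix and let $\|z\|_Q^2=\scalar z{Qz}$. For $B\subset[N]$, let $\Pi_Bz$ be the minimizer of $\|\cdot\|_Q$ among the vectors that agree with $z$ outside $B$. Thus $\Pi_B$ is the $Q$-orthogonal projection onto $\{z:(Qz)_B=0\}$, and $\Pi_k=\Pi_{\{k\}}$ is one step of exact coordinate descent. We also write $\|\cdot\|_Q$ for the associated operator norm, and $\|\cdot\|$ for the Euclidean one.

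\begin{theorem}\label{th:linear}
\emph{(i)} For every $\varepsilon\in(0,1)$ there is $c\in(0,1)$ such that the following holds for all large $N$. There are a symmetric matrix $Q$ with unit diagonal and $\|Q-\Id\|\le\varepsilon$, and a list $k_1,\dots,k_T$ containing every element of $[N]$, with $T\le e^N$ and
\[
\|\Pi_{k_T}\cdots\Pi_{k_1}\|_Q\ge1-e^{-cN}.
\]
\emph{(ii)} If $Q$ has condition number $C$, then every list containing all elements of $[N]$ satisfies $\|\Pi_{k_T}\cdots\Pi_{k_1}\|_Q^2\le1-C^{-(N-1)}$.
\end{theorem}

The constants $c$ that our proofs give in Theorems \ref{th:main} and \ref{th:linear} are very small, and we make no attempt to improve them.

\section{Proof of Theorem \ref{th:linear}(i)}
In this section the constants implied by $O(\cdot)$ are absolute. All matrices $Q$ satisfy $\frac12\Id\le Q\le2\Id$; for those built recursively this is checked in \eqref{norm}. We call $\|z\|_Q^2$ the \emph{energy} of $z$, and $(Qz)_j$ its \emph{residual} at $j$.

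\subsection{Driven paths}
It is convenient to replace projections by moves that can be steered exactly. Suppose that some of the coordinates are designated as \emph{ports}.

\begin{definition}
A \emph{move} with block $B$ and \emph{driver} $k$ is a pair of vectors $z,z'$ that agree outside $B$ and have zero residuals on $B\setminus\{k\}$, where $k$ is the only port in $B$. A \emph{path of size $s$} is a sequence $z_0,\dots,z_T$ in which consecutive vectors form moves, such that:
\begin{enumerate}
\item before and after each move, the residual at its driver is at most $s$ in absolute value;
\item $\big|\|z_t\|_Q^2-\|z_0\|_Q^2\big|\le s^2$ for all $t$.
\end{enumerate}
The path is \emph{complete} if for every coordinate $j$ there is a $t$ with $(Qz_t)_j=0$.
\end{definition}

Given $k\in B$, let $g$ be the $k$-th column of $(Q_{BB})^{-1}$, extended by zero, and let $\omega=g_k=\|g\|_Q^2\le2$. If the residual of $z$ equals $\rho$ at $k$ and vanishes on $B\setminus\{k\}$, then
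\begin{equation}\label{line}
z=\Pi_Bz+\rho g,\qquad\|z\|_Q^2=\|\Pi_Bz\|_Q^2+\omega\rho^2.
\end{equation}
The errors made by replacing moves with projections add in squares. A similar orthogonality underlies the Xu--Zikatanov identity \cite{XZ}.

\begin{lemma}\label{lem:shadow}
Suppose there is a complete path in $\R^N$ of size $s$, with $T\ge1$ moves and $\|z_0\|_Q\ge1$. Then there is a product of $T+N$ projections $\Pi_B$, in which every singleton occurs, whose norm is at least $1-3s\sqrt T$.
\end{lemma}
\begin{proof}
Start from $w_0=z_0$ and put $w_t=\Pi_{B_t}w_{t-1}$, where $B_t$ is the block of the $t$-th move. By \eqref{line},
\[
z_t-w_t=\Pi_{B_t}(z_{t-1}-w_{t-1})+\rho g,\qquad|\rho|\le s.
\]
The two terms are $Q$-orthogonal, so $\|z_t-w_t\|_Q^2$ grows by at most $2s^2$ at each step. For each coordinate $j$, insert also the projection $\Pi_j$ at a time when $(Qz_t)_j=0$. It fixes $z_t$, so it does not increase the distance to $z_t$. The final vector therefore has norm at least $\|z_T\|_Q-s\sqrt{2T}\ge\|z_0\|_Q-s-s\sqrt{2T}$.
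\end{proof}

Our aim is thus a complete path for which $Ts^2$ is exponentially small in $N$.

\subsection{A tensor power of the Hilbert transform}
We need a contraction that has a large triangular truncation on each of many orthonormal vectors. The ordering used in the truncation may depend on the vector.

Let $p$ be a large prime, $\theta=2\pi/p$, $M=p^p$, and $X=(\Z_p)^p\times\Z_M$. Points of $X$ are written $x=(a,b)$ with $a=(a_1,\dots,a_p)$, and $\Z_p$ is ordered as $0<1<\dots<p-1$. A \emph{fibre} is a set $\{a\}\times\Z_M$. We regard $\C^X$ as a real Euclidean space, whose coordinates are the real and imaginary parts of the entries.

Define $\chi:\Z_p\to\{-1,0,1\}$ by $\chi(0)=\chi(\pm1)=0$ and $\chi(\pm t)=\pm1$ for $2\le t\le(p-1)/2$. Let $W$ be the Fourier multiplier on $\C^X$ that multiplies the character $\exp(\ii\theta\sum_j\xi_ja_j+2\pi\ii\zeta b/M)$ by $-\ii\prod_j\chi(\xi_j)$. Then $\|W\|\le1$ and $W^{\mathsf T}=-W$.

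A \emph{direction} with \emph{axis} $i\in[p]$ is a function
\[
v(a,b)=\sqrt{\frac2{|X|}}\,\sin(\theta a_i)\exp\Big(\ii\theta\sum_{j\ne i}\xi_ja_j+\frac{2\pi\ii\zeta b}M\Big),
\]
where $\xi_j\in\{2,\dots,p-2\}$ and $\zeta\in\Z_M$. Let $\cD$ be the set of directions. They are unit vectors with disjoint Fourier supports, and $Wv=0$ for all $v\in\cD$.

\begin{lemma}\label{lem:trunc}
There is a number $G_p=\frac1\pi\log p+O(1)$ with the following property. For each $v\in\cD$, with axis $i$, there is a sign $\epsilon_v$ such that, if $f\in\C^X$ agrees with $v$ on $\{a_i<c\}$ and vanishes on $\{a_i>c\}$, then
\[
|Wf-\epsilon_vG_p\,v|\le|X|^{-1/2}\qquad\text{on }\{a_i=c\}.
\]
\end{lemma}
\begin{proof}
The operator $W$ is the tensor product of the convolution in $a_i$ with
\[
w(r)=\frac2p\sum_{t=2}^{(p-1)/2}\sin(\theta tr)
\]
and of a multiplier in the other variables. The latter multiplies the exponential factor of $v$ by $\epsilon_v:=\prod_{j\ne i}\chi(\xi_j)$. Since $w(0)=0$, the values of $f$ on $\{a_i=c\}$ play no role. It is therefore enough to show that $\sum_{r=0}^cw(r)\sin(\theta(c-r))$ is within $1/4$ of $G_p\sin(\theta c)$. We have
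\[
\sum_{r=0}^c\sin(\theta tr)\sin(\theta(c-r))=\frac{\sin(\theta t)\sin(\theta c)-\sin\theta\sin(\theta tc)}{2(\cos\theta-\cos\theta t)},
\]
because both sides vanish at $c=0,1$ and solve $y_{c+1}+y_{c-1}-2y_c\cos\theta=\sin\theta\sin(\theta tc)$. Writing $\tau_t=\cot(\pi t/p)$, the right hand side equals
\[
\tfrac14(\tau_{t-1}+\tau_{t+1})\sin(\theta c)-\tfrac14(\tau_{t-1}-\tau_{t+1})\sin(\theta tc).
\]
Take $G_p=\frac1{2p}\sum_t(\tau_{t-1}+\tau_{t+1})=\frac1\pi\log p+O(1)$. The remaining terms are bounded by the telescoping sum $\frac1{2p}\sum_t(\tau_{t-1}-\tau_{t+1})=\frac1{2p}(\tau_1+\tau_2)\le\frac3{4\pi}$.
\end{proof}

Let $S$ be the cyclic shift of $(a_1,\dots,a_p)$. Define three orthogonal maps of $\C^X$ by
\[
R_1f=e^{\ii\theta a_1}f,\qquad(R_2f)(Sa,b)=f(a,b),\qquad R_3f=e^{2\pi\ii b/M}f.
\]
Join $v$ to $R_rv$ whenever both belong to $\cD$, and let $\dist$ be the resulting graph distance. Using $R_2$ we can bring any index to the first position, and using $R_1$ we can then change its frequency within $\{2,\dots,p-2\}$, provided it is not the axis. Hence the set $\cD_0$ of directions with $\zeta=0$ is connected. It has at most $M$ elements and $R_3$ increases $\zeta$ by one, so $\cD$ has diameter at most $2M$.

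\begin{lemma}\label{lem:label}
For large $p$ there is a map $\phi:X\to\cD$, taking each value at most $23$ times, such that $\phi(-a,b)=\phi(a,b)$ and both $\phi(Sa,b)$ and $\phi(a,b+1)$ are within distance one of $\phi(a,b)$.
\end{lemma}
\begin{proof}
The group generated by $S$ and $a\mapsto-a$ is cyclic of order $2p$. Each of its nontrivial subgroups contains one of these two maps, so it acts freely on the nonconstant vectors $a$. They therefore form at most $p^{p-1}/2$ orbits. The set $\cD_0$ consists of $(p-3)^{p-1}$ orbits of $R_2$, each of size $p$. The ratio of these two numbers tends to $e^3/2<11$. So we can assign the orbits of the first kind to orbits of the second kind, at most $11$ to each.

If the orbit of $a$ is assigned to that of $v$, put $\phi(\pm S^ja,0)=R_2^jv$. Send the constant vectors $a$, which are fixed by $S$, to $\cD_0$ in such a way that only $a$ and $-a$ share an image. For these we use $R_2$-orbits that have received at most $10$ orbits; this is possible since $e^3/2<11$. Finally put $\phi(a,b)=R_3^b\phi(a,0)$.
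\end{proof}

\subsection{The battery}
Fix $\beta\in(0,1/100]$ and assume that $G:=\beta G_p\ge1$. The battery is the space of vectors $y=(y_0,\dots,y_5)$ consisting of six \emph{layers} $y_l\in\C^X$. It has $12|X|$ real coordinates. We write $f^{(l)}$ for the vector equal to $f$ in layer $l$ and to zero elsewhere. The layers are joined by seven \emph{links} $(l,l',R)$, namely
\[
(0,4,\Id),\qquad(0,r,R_r),\quad(r,4,\Id),\qquad r=1,2,3.
\]
Layer $5$ is isolated. Define a symmetric matrix $Q_0$ by
\[
\scalar y{Q_0y}=|y|^2-2\beta\sum_{(l,l',R)}\scalar{y_{l'}}{RWy_l}.
\]
Each layer lies in at most four links, so $\|Q_0-\Id\|\le4\beta$. Since $W$ and $W^{\mathsf T}$ vanish on $\cD$, the matrix $Q_0$ fixes $v^{(0)}$ and $v^{(4)}$ for all $v\in\cD$. It also fixes $(R_rv)^{(r)}$ whenever $v,R_rv\in\cD$.

All coordinates of the battery are ports. The twelve coordinates at a point $x\in X$ are given the \emph{label} $\phi(x)$. More generally, whenever the ports of a system are labelled by directions, the \emph{length} of a path whose drivers have labels $v_1,\dots,v_T$ is
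\[
T+\sum_{t=2}^T\dist(v_{t-1},v_t).
\]

The next lemma turns a vector of norm at most $D$ along a path whose length times squared size is $O(D^2/G)$. The parameter $\kappa$ will account for the load on the battery.

\begin{lemma}\label{lem:rot}
Let $(l,l',R)$ be a link and let $v\in\cD$ be such that $Q_0$ fixes $e=v^{(l)}$ and $e'=(Rv)^{(l')}$. Let $\kappa\in[0,\frac12]$ and $Q_\kappa=Q_0-\kappa ee^{\mathsf T}$. Given $D>0$, set
\[
\eta=\frac D{G\sqrt{|X|}},\qquad\bar y=\eta\IND^{(5)}.
\]
Suppose that $u,u'\in\operatorname{span}(e,e')$ satisfy $\|u\|_{Q_\kappa}^2=\|u'\|_{Q_\kappa}^2\le D^2/2$. Then, for the matrix $Q_\kappa$, there is a path from $\bar y+u$ to $\bar y+u'$ with singleton blocks, size $O(\eta)$ and length $O(G|X|)$.
\end{lemma}
\begin{proof}
Write points of the plane as $u_1e+u_2e'$, and let $\epsilon=\epsilon_v$. The flow
\[
\dot u_1=\epsilon u_2,\qquad\dot u_2=-\epsilon(1-\kappa)u_1
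\]
preserves the energy $(1-\kappa)u_1^2+u_2^2$ and has period less than $9$. It therefore carries $u$ to $u'$ in some time $t_0\in[1,10]$, staying in the disc of radius $D$. Divide this time into $\lceil Gt_0\rceil$ equal steps. Each has duration at most $1/G$, and equal to $1/G+O(G^{-2})$. If a step goes from $(u_1,u_2)$ to $(u_1+d_1,u_2+d_2)$, then
\begin{equation}\label{step}
|d|\le D/G,\qquad|(1-\kappa)u_1+\epsilon Gd_2|+|u_2-\epsilon Gd_1|=O(D/G).
\end{equation}
We realize each step by a path of size $O(\eta)$ and length $O(|X|)$. This suffices, since all steps begin at the same energy and each concatenation adds at most $2M\le2|X|$ to the length.

\smallskip\noindent\emph{The moves.}
Let $i$ be the axis of $v$. List the points with $1\le a_i\le(p-1)/2$ by increasing $a_i$, one fibre at a time, each fibre in the order $b=0,\dots,M-1$. Continue with their mirror images $(-a,b)$, in reverse order. Then $a_i$ is nondecreasing along the whole list, and $v$ vanishes at the points not listed.

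For each listed point $x$ in turn we make five moves. Two of them add $d_1v\IND_{\{x\}}$ to layer $l$. Two more add $d_2R(v\IND_{\{x\}})$, which is supported on one point, to layer $l'$. The fifth restores the initial energy by changing one coordinate of layer $5$. This coordinate is the real part at $x$ if $x$ is in the first half of the list, and the real part at the mirror image of $x$ otherwise.

\smallskip\noindent\emph{The energy.}
We check that the fifth move is possible. Let $F$ be the set of points treated so far and $\tau=|v\IND_F|^2$. Apart from layer $5$, the current vector is
\[
u_1e+u_2e'+d_1(v\IND_F)^{(l)}+d_2(R(v\IND_F))^{(l')}.
\]
The matrix $Q_0$ fixes $e$ and $e'$, only one link joins $l$ and $l'$, and $\scalar{v\IND_F}{W(v\IND_F)}=0$. The energy of this vector is therefore
\[
u_1^2+u_2^2+\tau(2u_1d_1+2u_2d_2+d_1^2+d_2^2)-\kappa(u_1+\tau d_1)^2.
\]
This takes the same value at $\tau=0$ and $\tau=1$, so it exceeds that value by $\kappa d_1^2\tau(1-\tau)$.

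In the first half of the list $\tau\le\frac12$, and treating $x$ increases this excess by an amount between $0$ and $\kappa d_1^2|v(x)|^2\le\eta^2$. We compensate by lowering a coordinate of layer $5$ from $\eta$ to a value in $[0,\eta]$. Since $|v|$ is invariant under the mirror map, treating the mirror image of $x$ decreases the excess by the same amount, and that coordinate returns to $\eta$. At the end of the list we are exactly at $\bar y+(u_1+d_1)e+(u_2+d_2)e'$.

\smallskip\noindent\emph{The residuals.}
Consider any moment during the treatment of $x$. Let $f$ and $Rf'$ be the increments made so far in layers $l$ and $l'$. The residuals in these two layers are
\[
(1-\kappa)u_1v+f-\kappa\scalar vfv+\beta Wf'\qquad\text{and}\qquad R\big(u_2v+f'-\beta Wf\big).
\]
We have $|f|\le|d_1||v|$ and $|f'|\le|d_2||v|$ pointwise. By Lemma \ref{lem:trunc}, the first expression and the one in parentheses, evaluated at $x$, are respectively
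\[
\big((1-\kappa)u_1+\epsilon Gd_2\big)v(x)+O(\eta),\qquad\big(u_2-\epsilon Gd_1\big)v(x)+O(\eta).
\]
Both are $O(\eta)$ by \eqref{step}. The residuals in layer $5$ are at most $\eta$. By \eqref{line} each move changes the energy by $O(\eta^2)$, and the energy is restored after every five moves. So the path has size $O(\eta)$.

\smallskip\noindent\emph{The length.}
By Lemma \ref{lem:label}, consecutive drivers have labels at distance $O(1)$ while we treat a given fibre. We change fibre at most $|X|/M$ times, at a cost of at most $2M$ each. The length is thus $O(|X|)$.
\end{proof}

We refer to a path provided by Lemma \ref{lem:rot} as a \emph{rotation}.

\subsection{Attaching a battery}
Let $Q$ be a matrix whose ports are labelled by directions. Let $U$ be the linear map that sends the basis vector of a port with label $v$ to $v^{(0)}$, and the other basis vectors to zero. We enlarge the system by a vector $z^+$ of battery coordinates, and define $Q^+$ by
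\begin{equation}\label{attach}
\|(z,z^+)\|_{Q^+}^2=\|z\|_Q^2+\|y\|_{Q_0}^2,\qquad y:=z^+-\beta Uz.
\end{equation}
The ports of the new system are the battery coordinates only. Moves always refer to the coordinates $(z,z^+)$, but we describe states by the pair $(z,y)$. The residuals at the old and the new coordinates are
\begin{equation}\label{resid}
Qz-\beta U^{\mathsf T}Q_0y\qquad\text{and}\qquad Q_0y.
\end{equation}

\begin{lemma}\label{lem:induct}
There is an absolute constant $C_0$ with the following property. If $Q$ has a complete path of size $s$ and length $\ell\ge1$, then $Q^+$ has a complete path, with at least the same initial energy, of size $s^+$ and length $\ell^+$, where
\[
s^+=\frac{C_0\,s}{\beta G\sqrt{|X|}},\qquad\ell^+\le C_0\,G|X|\,\ell.
\]
\end{lemma}
\begin{proof}
Let $z_0,\dots,z_T$ be the given path, let $v_t$ be the label of its $t$-th driver, and put $v_0=v_1$. We use Lemma \ref{lem:rot} with $D=4s/\beta$ throughout; this fixes $\eta$ and $\bar y$. Define $D_t>0$ by
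\[
D_t^2=4s^2/\beta^2+\|z_0\|_Q^2-\|z_t\|_Q^2\in[3s^2/\beta^2,\,5s^2/\beta^2].
\]
The states
\begin{equation}\label{park}
(z,y)=\big(z_t,\ \bar y+D_tv_t^{(4)}\big),\qquad0\le t\le T,
\end{equation}
all have the same energy, which is at least $\|z_0\|_Q^2$. We join the state with index $t-1$ to the one with index $t$ by $3\dist(v_{t-1},v_t)+3$ rotations.

\smallskip\noindent\emph{Reaching the driver.}
As long as $z$ is held fixed, \eqref{attach} and \eqref{resid} show that a rotation of $y$ with $\kappa=0$ is a path for $Q^+$. If $v,R_rv\in\cD$, three such rotations take $(y-\bar y)/D_{t-1}$ through
\[
v^{(4)},\qquad v^{(0)},\qquad(R_rv)^{(r)},\qquad(R_rv)^{(4)},
\]
in this order or in the reverse one. Following a shortest path in $\cD$, we reach $y=\bar y+D_{t-1}v_t^{(4)}$.

\smallskip\noindent\emph{Performing the move.}
Let $B$ and $k$ be the block and the driver of the $t$-th move, and let $g,\omega$ be as in \eqref{line}. With $z_*=\Pi_Bz_t=\Pi_Bz_{t-1}$ we have
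\[
z_{t-1}=z_*+\rho_0g,\qquad z_t=z_*+\rho_1g,\qquad|\rho_0|,|\rho_1|\le s.
\]
Put $e=v_t^{(0)}$, $e'=v_t^{(4)}$, and
\[
y^j=\bar y+\frac{\rho_j}\beta\,e+\Big(D_{t-1+j}^2-\frac{\rho_j^2}{\beta^2}\Big)^{1/2}e',\qquad j=0,1.
\]
A rotation with $\kappa=0$ brings us to $(z_{t-1},y^0)$, and another leads from $(z_t,y^1)$ to the state \eqref{park}. It remains to go from $(z_{t-1},y^0)$ to $(z_t,y^1)$.

Let $\kappa=\omega\beta^2/(1+\omega\beta^2)\le\frac12$. To each vector $w$ of the battery we associate the state
\begin{equation}\label{track}
z=z_*+\rho g,\qquad y=w-\kappa\scalar ewe,\qquad\text{where }\rho=\beta(1-\kappa)\scalar ew.
\end{equation}
Since $k$ is the only old port in $B$, we have $Ug=\omega e$. Using $\omega\beta^2(1-\kappa)=\kappa$ and $Q_0e=e$, we find that this state has the following properties:
\begin{itemize}
\item its battery coordinates are $z^+=w+\beta Uz_*$;
\item its residual vanishes on $B\setminus\{k\}$, and at $k$ it equals $\rho-\beta\scalar ey=0$;
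\item its residual on the battery is $Q_0y=Q_\kappa w$;
\item its energy is $\|z_*\|_Q^2+\omega\rho^2+\|y\|_{Q_0}^2=\|z_*\|_Q^2+\|w\|_{Q_\kappa}^2$.
\end{itemize}
Consequently, a change of $w$ in one coordinate $k'$ is a move for $Q^+$, with block $B\cup\{k'\}$ and driver $k'$. A rotation of $w$ for $Q_\kappa$ thus gives a path for $Q^+$ of the same size and length.

The state $(z_{t-1+j},y^j)$ has the form \eqref{track} for a vector $w^j\in\bar y+\operatorname{span}(e,e')$, and
\[
\|w^j-\bar y\|_{Q_\kappa}^2=\omega\rho_j^2+D_{t-1+j}^2\le7s^2/\beta^2\le D^2/2.
\]
By \eqref{line} and the definition of $D_t$, this quantity does not depend on $j$. Lemma \ref{lem:rot} therefore provides the missing rotation.

\smallskip\noindent\emph{Completeness.}
At the states \eqref{park} we have $Q_0y=y$, which vanishes in layers $0,\dots,3$. In particular $U^{\mathsf T}Q_0y=0$, so the residuals of the old coordinates are those of the given path. This takes care of all coordinates except those in layers $4$ and $5$. For layer $4$, we begin the path by rotating $D_0v_0^{(4)}$ to $D_0v_0^{(0)}$ and back. For layer $5$, we next set each of its coordinates to zero and immediately restore it, proceeding along the fibres. This last piece has size $O(\eta)$ and length $O(|X|)$.

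Altogether there are $3\ell+3$ pieces. They all begin and end at the same energy, and each has size $O(\eta)$ and length $O(G|X|)$. Each concatenation adds at most $2M$ to the length, and the lemma follows.
\end{proof}

\subsection{Conclusion of the proof}
Given $\beta$, fix $p$ so large that Lemma \ref{lem:label} applies and
\[
G\ge\max\{1,4C_0^3/\beta^2\},\qquad C_0G|X|\le e^{|X|}.
\]
Then Lemma \ref{lem:induct} gives $\ell^+(s^+)^2\le\ell s^2/4$.

Start with a single coordinate, which is a port with an arbitrary label, and with the matrix $(1)$. The path $1\to0$ is complete and has size, length and initial energy equal to one. Attach $L=\lfloor(N-1)/(12|X|)\rfloor$ batteries in succession. Then add uncoupled coordinates, kept at zero, to reach dimension $N$.

By \eqref{attach}, the matrix obtained at any stage has the form $Q=(\Id-\beta\mathbf U)^{\mathsf T}\mathbf Q(\Id-\beta\mathbf U)$. Here $\mathbf Q$ is block diagonal with blocks $1$ and $Q_0$, and $\mathbf U$ sends each generation of coordinates to the next by the map $U$. The directions are orthonormal and each labels at most $12\cdot23<17^2$ ports of a generation, so $\|\mathbf U\|\le17$. Hence, uniformly in $L$,
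\begin{equation}\label{norm}
(1-4\beta)(1-17\beta)^2\,\Id\le Q\le(1+4\beta)(1+17\beta)^2\,\Id.
\end{equation}
In particular $\frac12\Id\le Q\le2\Id$, as required.

The final path has $\ell s^2\le4^{-L}$ and $\ell\le e^{N/12}$. Lemma \ref{lem:shadow} gives a product of at most $e^{N/12}+N$ block projections, including every singleton, with norm at least $1-3\cdot2^{-L}$.

We follow a unit vector attaining this norm, and replace each block projection by single-coordinate ones. Let $w$ be the current vector, $B$ the next block, and $u=w-\Pi_Bw$. Then $|(Qw)_B|^2=|Q_{BB}u_B|^2\ge\frac12\|u\|_Q^2$. Apply $\Pi_k$, where $k\in B$ maximizes $|(Qw)_k|$. This leaves $\Pi_Bw$ unchanged and lowers $\|u\|_Q^2$ by
\[
(Qw)_k^2/Q_{kk}\ge\|u\|_Q^2/(4N).
\]
After $8N^2$ such steps we are within $e^{-N}$ of $\Pi_Bw$. Since projections are contractions, these errors at most add up. For large $N$ we obtain a list of at most $e^N$ coordinates, containing all of them, whose product has norm at least $1-3\cdot2^{-L}-e^{-N/2}\ge1-e^{-cN}$, with $c=c(\beta)>0$.

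Finally, rescale the coordinates so that $Q$ has unit diagonal. This does not change the norm of the product. By \eqref{norm} the rescaled matrix is within $O(\beta)$ of the identity, and we choose $\beta$ small in terms of $\varepsilon$. \qed

\section{Proof of Theorem \ref{th:main}, Theorem \ref{th:upper} and Theorem \ref{th:linear}(ii)}
\subsection{Almost Gaussian sums of spins}
We represent each real coordinate by a weighted sum of spins. The central limit theorem would give polynomially small errors, whereas we need exponentially small ones. We therefore add a few spins whose fields cancel the nonlinearity. The proof uses the classical contour argument for the trapezoidal rule; see \cite{TW}.

\begin{lemma}\label{lem:gauss}
For every large integer $H$ there is a family of at most $101H^5$ pairs $(w_j,h_j)$, invariant under $(w,h)\mapsto(w,-h)$, with $\sum_jw_j^2\le4$ and $|h_j|\le H+1$, such that $\Lambda(t)=\sum_j\log\cosh(w_jt+h_j)$ satisfies
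\[
|\Lambda''(t)-1|\le e^{-H},\qquad|t|\le H.
\]
\end{lemma}
\begin{proof}
Let $m=100H^5$, and let $F$ be the odd analytic function on the disc $|\zeta|\le3H$ with
\[
F'(\zeta)=H+\tfrac12H^2\tanh^2(H\zeta/\sqrt m).
\]
Since $|\tanh z|^2\le2|z|^2$ near zero, we have $|F'-H|\le H/10$ on this disc. For $|\zeta|\le2H$ set
\[
\nu(\zeta)=\frac1\pi\int_{-\pi/2}^{\pi/2}F(\zeta+\ii s)\,ds.
\]
This function is odd, is real on the real axis, and satisfies $|\nu'-H|\le H/10$. Choose $b\in[H,H+1]$ with $\nu(b)\in\Z+\frac12$, and let $Z=\{h\in[-b,b]:\nu(h)\in\Z\}$. Then $Z=-Z$ and $|Z|\le3H^2$.

Fix $y\in[-1,1]$ and let $g(\zeta)=\sech^2(\zeta-y)$. We claim that
\begin{equation}\label{quad}
\sum_{h\in Z}g(h)=\int_{-b}^bg(h)\nu'(h)\,dh+O(H^2e^{-2H})=2F'(y)+O(H^2e^{-2H}).
\end{equation}
For the first equality, integrate $\pi\cot(\pi\nu)\nu'g$ around the rectangle $[-b,b]+\ii[-1,1]$. The difference $\nu(h+\ii s)-\nu(h)$ has imaginary part with the sign of $s$ and modulus at least $0.9H|s|$, and real part of modulus at most $0.1H|s|$. Hence the poles in the rectangle are exactly the points $h\in Z$, with residues $g(h)$. For the same reason, $\nu$ stays at distance at least $1/4$ from $\Z$ on the vertical sides, where $g=O(e^{-2H})$. On the upper and lower sides, $\cot(\pi\nu)=\mp\ii+O(e^{-5H})$. Up to the stated error, the sum is thus the average of the integrals of $g\nu'$ along the two horizontal sides. Both can be moved to the real axis within the same error.

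For the second equality, note that $\ii\pi\nu'(h)=F(h+\ii\pi/2)-F(h-\ii\pi/2)$. Integrate $F(\zeta)/\sinh^2(\zeta-y)$ around $[-b,b]+\ii[-\pi/2,\pi/2]$. The horizontal sides contribute $\ii\pi\int_{-b}^bg\nu'$, and the vertical sides contribute $O(H^2e^{-2H})$. The only pole is at $y$, with residue $F'(y)$. This proves \eqref{quad}.

Now take $m$ pairs equal to $(m^{-1/2},0)$, and one pair $(1/H,h)$ for each $h\in Z$. The squared weights sum to at most $4$. For $|t|\le H$, \eqref{quad} with $y=-t/H$ gives
\[
\Lambda''(t)=\sech^2(t/\sqrt m)+2H^{-2}F'(t/H)+O(e^{-2H})=1+2/H+O(e^{-2H}).
\]
Dividing all weights by $\sqrt{1+2/H}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
We may assume $\lambda\le\frac12$. Let $N$ be the largest integer with $101\cdot3^5N^6\le n$. Take $Q=\Id-J$ and $k_1,\dots,k_T$ from Theorem \ref{th:linear}(i) with $\varepsilon=\lambda/8$, and take $(w_j,h_j)$ from Lemma \ref{lem:gauss} with $H=3N$. For each $k\in[N]$ introduce a group $V_k$ of spins $\sigma_{k,j}$, and define
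\[
Y_k=\sum_jw_j\sigma_{k,j},\qquad\mu(\sigma)\propto\exp\Big(\tfrac12\scalar Y{JY}+\sum_{k,j}h_j\sigma_{k,j}\Big).
\]
Add independent uniform spins to bring the total to $n$. The matrix $J\otimes ww^{\mathsf T}$ has norm at most $\lambda/2$. Adding $\frac\lambda2\Id$ to it does not change $\mu$, and gives the form \eqref{ising} with $0\le K\le\lambda\Id$. Flipping all spins and exchanging those with opposite fields preserves $\mu$, so $\mu(Y)=0$.

Since $J$ has zero diagonal, the spins in $V_k$ are conditionally independent given the others. Thus $\mu_{V_k}$ is a product of single-site updates. Moreover, with $t_k=(JY)_k$, the conditional mean and variance of $Y_k$ are $\Lambda'(t_k)$ and $\Lambda''(t_k)$.

By Theorem \ref{th:ccp}, $\mu(Y_k^2)\le8$, and $t_k$ has variance at most $2$ for every choice of the external fields. Integrating twice gives $\mu(e^{rt_k})\le e^{r^2}$ for all real $r$, and hence $\mu(|t_k|>H)\le2e^{-H^2/4}$. Put $\xi_k=\Lambda'(t_k)-t_k$. Since $\Lambda'(0)=0$ and $0\le\Lambda''\le4$, Lemma \ref{lem:gauss} gives
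\begin{equation}\label{small}
\|\xi_k\|_2=O(e^{-H}),\qquad\mu(\Lambda''(t_k))=1+O(e^{-H}),
\end{equation}
where $\|\cdot\|_2$ is the norm of $L^2(\mu)$.

For $z\in\R^N$ consider the centered function $f_z=\scalar{Qz}Y$. From $(QY)_k=Y_k-\Lambda'(t_k)+\xi_k$ we get
\[
\mu\big((QY)_kY_l\big)=\IND_{k=l}\,\mu(\Lambda''(t_k))+\mu(\xi_kY_l)=\IND_{k=l}+O(e^{-H}).
\]
It follows that $\|f_z\|_2^2=(1+O(Ne^{-H}))\|z\|_Q^2$. Since $\Pi_k$ subtracts $(Qz)_k$ from the $k$-th coordinate of $z$, the same expression for $(QY)_k$ yields
\[
\mu_{V_k}f_z=f_{\Pi_kz}+(Qz)_k\,\xi_k.
\]
Let $E$ be the product $\mu_{V_{k_T}}\cdots\mu_{V_{k_1}}$, multiplied by the updates of the additional spins. The latter do not affect the functions considered here. By \eqref{small} and the contraction property of all the projections involved,
\[
\big\|Ef_z-f_{\Pi_{k_T}\cdots\Pi_{k_1}z}\big\|_2=O(Te^{-H})\|z\|_Q=O(e^{-2N})\|z\|_Q.
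\]
Choosing $z$ as in Theorem \ref{th:linear}(i), we obtain $\|Ef_z\|_2\ge(1-2e^{-cN})\|f_z\|_2$ for large $N$.

The operator $P=E^*E$ is the transition matrix of a palindromic single-site schedule, of length at most $2n(e^N+1)\le\exp(n^{1/6})$. It is reversible, and
\[
\mu(f_zPf_z)=\|Ef_z\|_2^2\ge(1-4e^{-cN})\|f_z\|_2^2.
\]
Its spectral gap is therefore at most $4e^{-cN}$. For a reversible chain one has $\tmix\ge(\mathrm{gap}^{-1}-1)\log2$; see \cite[Chapter 12]{LP}. Since $N$ is of order $n^{1/6}$, the theorem follows after decreasing $c$. \qed

\subsection{Proof of Theorem \ref{th:upper} and Theorem \ref{th:linear}(ii)}
We first observe that the strong approximate Shearer inequality implies
\begin{equation}\label{two}
\mu(\Ent_{A\cup B}f)\le C\,\mu(\Ent_Af)+C\,\mu(\Ent_Bf),\qquad A,B\subset V.
\end{equation}
Indeed, let $U=A\cup B$ and fix a configuration $\tau$. Apply \eqref{shearer} to the function $\sigma\mapsto f(\sigma_U,\tau_{U^c})$, with weight $\frac12$ on each of $A\cup U^c$ and $B\cup U^c$. Let the self potentials on $U^c$ diverge so as to force the configuration $\tau$ there. In the limit we get \eqref{two} for the conditional law given $\tau_{U^c}$, and it remains to average over $\tau$. Note also that $C\ge1$, as one sees by taking $\alpha_V=1$.

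Let $f_0=f$ and $f_t=\mu_{A_t}f_{t-1}$. For $a<b$ put
\[
U_{ab}=A_{a+1}\cup\dots\cup A_b,\qquad\Delta_{ab}=\Ent f_a-\Ent f_b\ge0.
\]
If $U\supset U_{ab}$, then $\mu_Uf_a=\mu_Uf_b$, and \eqref{deco} gives
\begin{equation}\label{drop}
\mu(\Ent_Uf_a)=\Delta_{ab}+\mu(\Ent_Uf_b).
\end{equation}
Say that $(a,b)$ is \emph{$r$-good} if $\mu(\Ent_{U_{ab}}f_a)\le C^r\Delta_{ab}$. Every pair $(a,a+1)$ is $0$-good. Suppose that $(a,m)$ and $(m,b)$ are $r$-good. We apply \eqref{drop}, then \eqref{two} to $f_m$, and then \eqref{drop} again:
\begin{align*}
\mu(\Ent_{U_{ab}}f_a)&\le\Delta_{am}+C\,\mu(\Ent_{U_{am}}f_m)+C\,\mu(\Ent_{U_{mb}}f_m)\\
&\le\Delta_{am}+C(C^r-1)\Delta_{am}+C^{r+1}\Delta_{mb}\le C^{r+1}\Delta_{ab}.
\end{align*}
So $(a,b)$ is $(r+1)$-good. Repeated bisection shows that $(0,T)$ is $\lceil\log_2T\rceil$-good.

Next we show, by induction on $|U_{ab}|$, that $(a,b)$ is $(|U_{ab}|-1)$-good. Since $\Delta_{ab}$ is nondecreasing in $b$, we may take $b$ minimal among the indices giving the same union. If $b=a+1$ there is nothing to prove. Otherwise $U_{a,b-1}$ is a proper subset of $U_{ab}$, and we split at $m=b-1$. Thus $(0,T)$ is also $(n-1)$-good. As $U_{0T}=V$, this proves Theorem \ref{th:upper}.

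For Theorem \ref{th:linear}(ii), repeat the argument with $\Pi_A$ in place of $\mu_A$, with $\|z\|_Q^2$ in place of $\Ent f$, and with $\|z-\Pi_Az\|_Q^2$ in place of $\mu(\Ent_Af)$. The identity \eqref{deco} becomes Pythagoras' theorem. Moreover,
\[
\|z-\Pi_Az\|_Q^2=\scalar{(Qz)_A}{(Q_{AA})^{-1}(Qz)_A}
\]
lies between $|(Qz)_A|^2/\lambda_{\max}(Q)$ and $|(Qz)_A|^2/\lambda_{\min}(Q)$. Hence \eqref{two} holds with $C$ equal to the condition number of $Q$. \qed

\end{document}
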